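# A Short Proof of the Sparsistency of the Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Nardi and Rinaldo (2008) that the group lasso selects the correct groups when the number of covariates grows with the sample size. The proof compares the objective function at a minimizer with its values at two least squares fits. It uses no subgradients, optimality equations or dual certificates, and it also yields uniqueness and a finite sample bound. Two restrictions that are tacit in the original statement are made explicit, and we show that neither can be dropped.

**AMS subject classifications:** Primary 62J05; secondary 62J07, 62F12.

**Keywords and phrases:** Group lasso, model selection, sparsistency, irrepresentable condition.

## 1. Introduction

The lasso (Tibshirani, 1996) and the group lasso (Yuan and Lin, 2006) set some regression coefficients exactly to zero, and so select a model while fitting it. Such a procedure is called sparsistent if it selects the true model with probability tending to one. Conditions for sparsistency of the lasso were given by Zhao and Yu (2006) and Wainwright (2009), and in deterministic form by Tropp (2006, 2009). For the group lasso, Bach (2008) treated a fixed number of groups, and Nardi and Rinaldo (2008) allowed the dimension to grow faster than the sample size.

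The proofs of these results that we know start from the subgradient equations of the penalized problem. The usual method is the primal-dual witness construction, in which one solves the problem restricted to the true model and then certifies that solution for the full problem. It is developed in general form by Lee, Sun and Taylor (2015) and remains in current use (e.g., Mesforush and Parhi, 2026). The shortest alternative known to us is that of van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2), stated there for the noiseless lasso. It eliminates the active coefficients from the subgradient equations of the full problem.

Our purpose is to prove the sparsistency theorem of Nardi and Rinaldo (2008, Theorem 4.2), which we take to be their main result, without these equations. Given any coefficient vector, regress its fitted values on the true groups. If the vector uses a false group, this operation saves more in penalty than it can cost in fit, so no minimizer uses a false group. Next, regress the response on the true groups. Comparison with this second fit shows that no true group is lost. We do not revisit the oracle inequalities or persistence results of that paper.

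The first comparison has a noiseless ancestor. Tropp (2004) proves exact recovery for basis pursuit by applying the pseudo-inverse of the true columns to a competing representation, and Eldar, Kuppinger and Bölcskei (2010) do the same for blocks. There the fit does not change. Our observation is that the same map works for the noisy penalized problem, since the fit then changes by a vector orthogonal to the true model. We have not found this argument in the literature. The second comparison is the familiar basic inequality, and the tail bounds are standard.

Section 2 fixes notation. Section 3 states the theorem and the deterministic lemma behind it, and Section 4 applies the same lemma in fixed dimension. Section 5 contains the proofs, and the Appendix gives two counterexamples to the literal wording of the original theorem.

## 2. The Group-Lasso Setting

We observe
$$Y=\mathrm X\beta^0+\epsilon\in\mathbb R^n .$$
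The deterministic $n\times d$ matrix $\mathrm X$ consists of blocks $\mathrm X_h$, $h\in\mathcal H$. Block $h$ has $d_h$ columns and satisfies $\frac1n\mathrm X_h^\top\mathrm X_h=\mathrm I_{d_h}$. Vectors in $\mathbb R^d$ are split into blocks accordingly. The true model $\mathcal H_0=\{h:\beta^0_h\ne0\}$ is nonempty, and its blocks form the $n\times d_0$ matrix $\mathrm X_{\mathcal H_0}$. For matrices, $\|\cdot\|_2$ denotes the operator norm.

For positive $\lambda$ and $\lambda_h$, a group-lasso estimator $\widehat\beta$ is a minimizer of
$$Q(\beta)=\frac1{2n}\|Y-\mathrm X\beta\|_2^2+\Omega(\beta),\qquad \Omega(\beta)=\lambda\sum_{h}\lambda_h\|\beta_h\|_2. \tag{1}$$
Minimizers exist because $Q$ is continuous and is bounded below by the norm $\Omega$. We write $\widehat{\mathcal H}=\{h:\widehat\beta_h\neq0\}$.

Let $V\subset\mathbb R^d$ be the subspace of vectors that vanish outside $\mathcal H_0$. By the Cauchy–Schwarz inequality,
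$$\Omega(u)\le\lambda L\|u\|_2\quad\text{for }u\in V,\qquad\text{where } L=\Big(\sum_{h\in\mathcal H_0}\lambda_h^2\Big)^{1/2}. \tag{2}$$

When $\mathrm X_{\mathcal H_0}$ has full column rank, let $\mathrm R:\mathbb R^n\to V$ be least squares regression on the true groups:
$$(\mathrm Ry)_{\mathcal H_0}=(\mathrm X_{\mathcal H_0}^\top\mathrm X_{\mathcal H_0})^{-1}\mathrm X_{\mathcal H_0}^\top y .$$
Then $\mathrm{RX}u=u$ for $u\in V$, and $\mathrm P=\mathrm{XR}$ is the orthogonal projection onto the column space of $\mathrm X_{\mathcal H_0}$. Finally, put
$$\widetilde\beta=\mathrm RY=\beta^0+\mathrm R\epsilon,\qquad W_h=\frac1n\mathrm X_h^\top(\mathrm I-\mathrm P)\epsilon\quad(h\notin\mathcal H_0).$$

## 3. Double Asymptotics

In this section the design, the groups, $\beta^0$ and the tuning parameters may all depend on $n$.

### 3.1. Sparsistency

The assumptions are as follows.

**(N)** The errors are independent $N(0,\sigma^2)$ variables.

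**(S1)** All eigenvalues of $\frac1n\mathrm X_{\mathcal H_0}^\top\mathrm X_{\mathcal H_0}$ are at least a constant $C_{\min}>0$.

**(S2)** With $\alpha=\min_{h\in\mathcal H_0}\|\beta_h^0\|_\infty$,
$$\frac1\alpha\left[\sqrt{\frac{\log d_0}{n}}+\sqrt{d_0}\,\lambda\max_{h\in\mathcal H_0}\lambda_h\right]\to0 .$$

**(S3)** For a constant $\eta\in(0,1)$ and all $h\notin\mathcal H_0$,
$$\big\|\mathrm X_h^\top\mathrm X_{\mathcal H_0}(\mathrm X_{\mathcal H_0}^\top\mathrm X_{\mathcal H_0})^{-1}\big\|_2\le\frac{(1-\eta)\lambda_h}{L}.$$

**(S4)** We have $d-d_0\ge2$ and, with $m=\lambda\min_{h\notin\mathcal H_0}\lambda_h/\sqrt{d_h}$,
$$\frac1m\sqrt{\frac{\log(d-d_0)}{n}}\to0 .$$

Let $\mathcal O$ be the event that (1) has exactly one minimizer and that $\widehat{\mathcal H}=\mathcal H_0$.

**Theorem 3.1.** *If (N) and (S1)–(S4) hold, then $\mathbb P(\mathcal O)\to1$. Moreover, for any $n$ at which (N), (S1), (S3) and $4\lambda L\le C_{\min}\alpha$ hold,*
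$$\mathbb P(\mathcal O^c)\le2(d-d_0)\exp\Big(-\frac{n\eta^2m^2}{2\sigma^2}\Big)+2d_0\exp\Big(-\frac{nC_{\min}\alpha^2}{8\sigma^2}\Big). \tag{3}$$

**Remarks.**

1. Nardi and Rinaldo print (S3) without the factor $\lambda_h$. Their proof uses $\lambda_h\ge1$ for $h\notin\mathcal H_0$, in the display following their equation (29). For such weights, which include their suggested choice $\lambda_h=\sqrt{d_h}$, their condition implies ours. Their bound on the Gaussian maximum also uses $d-d_0\ge2$. The Appendix shows that the printed theorem is false if either restriction is dropped. All our other assumptions are theirs.

2. The original conclusion is that some minimizer selects $\mathcal H_0$, and an additional coherence condition is suggested there to obtain uniqueness. Theorem 3.1 shows that no such condition is needed.

3. The proof of (3) uses only that $\mathbb E\exp(a^\top\epsilon)\le\exp(\sigma^2\|a\|_2^2/2)$ for all $a\in\mathbb R^n$. Hence (3) holds for sub-Gaussian errors, and so does the limit statement when $d_0\geq2$. In (3), $C_{\min}$ and $\eta$ may depend on $n$.

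### 3.2. A Deterministic Lemma

The following statement holds for every value of the error vector.

**Lemma 3.2.** *Suppose that (S1) and (S3) hold, and that $\|W_h\|_2<\eta\lambda\lambda_h$ for all $h\notin\mathcal H_0$. Then (1) has a unique minimizer $\widehat\beta$, it lies in $V$, and*
$$\|\widehat\beta-\widetilde\beta\|_2\le r:=\frac{2\lambda L}{C_{\min}} .$$

**Remarks.**

1. For the lasso, a statement of this type goes back to Tropp (2006, Theorem 8). Our contribution is the proof. The single comparison (6) below replaces all of the following steps.

   | Step | Primal-dual witness | van de Geer–Bühlmann | This paper |
   |---|---|---|---|
   | Characterize minimizers by subgradients | yes | yes | no |
   | Eliminate variables in the block optimality equations | yes | yes | no |
   | Solve a restricted penalized problem and build a dual vector | yes | no | no |
   | Pass from one minimizer to all by strict dual feasibility | yes | no | no |

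2. The linear combination of equations formed by van de Geer and Bühlmann amounts to a first-order test in the direction $\widehat\beta-\mathrm{RX}\widehat\beta$. We move all the way to $\mathrm{RX}\widehat\beta$, where the triangle inequality suffices. As a result, (6) holds for every $\beta$, optimal or not. For instance, if $\|W_h\|_2\le\eta\lambda\lambda_h/2$ for all $h\notin\mathcal H_0$, it controls the false groups of any approximate solution:
$$\lambda\sum_{h\notin\mathcal H_0}\lambda_h\|\beta_h\|_2\le\frac2\eta\big(Q(\beta)-\min Q\big).$$

3. Subgradient methods can remove the factor 2 in $r$, and can handle conditions that depend on the directions of the blocks $\beta_h^0$ (Bach, 2008). Neither refinement plays a role in Theorem 3.1.

## 4. Fixed-$d$ Asymptotics

Since Lemma 3.2 is deterministic, it also applies to weights chosen from the data. Let the groups and $\beta^0$ be fixed, and assume the following.

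**(F1)** The matrix $\frac1n\mathrm X^\top\mathrm X$ has a positive definite limit.

**(F2)** The errors are iid with mean zero and finite variance $\sigma^2$.

**Corollary 4.1.** *Assume (F1) and (F2). Suppose that $\sqrt n\lambda\lambda_h=O_P(1)$ for $h\in\mathcal H_0$, and that $\sqrt n\lambda\lambda_h\to\infty$ in probability for $h\notin\mathcal H_0$. Then $\mathbb P(\mathcal O)\to1$ and $\|\widehat\beta-\widetilde\beta\|_2=O_P(\lambda L)$.*

**Remark.** This gives the model selection statements in Theorems 3.2 and 3.3 of Nardi and Rinaldo (2008). The first of these uses adaptive weights in the manner of Zou (2006), for which $\sqrt n\lambda L\to0$ in probability. In that case $\sqrt n(\widehat\beta-\widetilde\beta)\to0$ in probability, so the group lasso is asymptotically equivalent to least squares on the true model.

## 5. Proofs

*Proof of Lemma 3.2.*

**First comparison.** Write any $\beta\in\mathbb R^d$ as $u+v$, with $u\in V$ and $v$ supported outside $\mathcal H_0$. Let
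$$\beta'=\mathrm{RX}\beta=u+\mathrm{RX}v .$$
The left side of (S3) equals $\|\mathrm{RX}_h\|_2$, so (2) gives
$$\Omega(\mathrm{RX}v)\le\lambda L\sum_{h\notin\mathcal H_0}\|\mathrm{RX}_h\|_2\|v_h\|_2\le(1-\eta)\Omega(v).$$
Since $\Omega(\beta)=\Omega(u)+\Omega(v)$, the triangle inequality yields
$$\Omega(\beta)-\Omega(\beta')\ge\eta\,\Omega(v). \tag{4}$$
The two fits differ by $w=\mathrm X\beta-\mathrm X\beta'=(\mathrm I-\mathrm P)\mathrm Xv$, which is orthogonal to both $\mathrm X\beta^0$ and $\mathrm X\beta'$. Therefore
$$\|Y-\mathrm X\beta\|_2^2-\|Y-\mathrm X\beta'\|_2^2=\|w\|_2^2-2\epsilon^\top w\ge-2n\sum_{h\notin\mathcal H_0}W_h^\top v_h. \tag{5}$$
Together, (4) and (5) give
$$Q(\beta)-Q(\beta')\ge\sum_{h\notin\mathcal H_0}\big(\eta\lambda\lambda_h-\|W_h\|_2\big)\|v_h\|_2 . \tag{6}$$
The right side is positive unless $v=0$, so every minimizer lies in $V$. By (S1), $Q$ is strictly convex on $V$, so the minimizer $\widehat\beta$ is unique.

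**Second comparison.** Let $\Delta=\widehat\beta-\widetilde\beta\in V$. Since $\mathrm X\widetilde\beta=\mathrm PY$, Pythagoras' theorem gives $\|Y-\mathrm X\widehat\beta\|_2^2=\|Y-\mathrm X\widetilde\beta\|_2^2+\|\mathrm X\Delta\|_2^2$. Hence (S1), the inequality $Q(\widehat\beta)\le Q(\widetilde\beta)$ and (2) imply
$$\frac{C_{\min}}2\|\Delta\|_2^2\le\frac1{2n}\|\mathrm X\Delta\|_2^2\le\Omega(\widetilde\beta)-\Omega(\widehat\beta)\le\Omega(\Delta)\le\lambda L\|\Delta\|_2 .$$
Thus $\|\Delta\|_2\le r$. □

*Proof of Theorem 3.1.* The condition $4\lambda L\le C_{\min}\alpha$ means that $r\le\alpha/2$. Assume it, and suppose that
$$\max_{h\notin\mathcal H_0}\|W_h\|_\infty<\eta m\qquad\text{and}\qquad\|\mathrm R\epsilon\|_\infty<\alpha/2. \tag{7}$$
The first inequality gives $\|W_h\|_2<\sqrt{d_h}\,\eta m\le\eta\lambda\lambda_h$, so Lemma 3.2 applies. The second then gives $\|\widehat\beta-\beta^0\|_\infty<r+\alpha/2\le\alpha$, so no true block of $\widehat\beta$ vanishes. Hence (7) implies $\mathcal O$.

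The columns of $\mathrm X$ have norm $\sqrt n$, so the $d-d_0$ coordinates of the vectors $W_h$ are centered Gaussian variables with variance at most $\sigma^2/n$. By (S1), the $d_0$ coordinates of $(\mathrm R\epsilon)_{\mathcal H_0}$ are centered Gaussian variables with variance at most $\sigma^2/(nC_{\min})$. The tail bound $\mathbb P(|N(0,s^2)|\ge t)\le2e^{-t^2/(2s^2)}$ and a union bound now prove (3).

Since $L\le\sqrt{d_0}\max_{h\in\mathcal H_0}\lambda_h$, assumption (S2) gives $r/\alpha\to0$, so (3) holds for large $n$. Its first term tends to zero by (S4). Its second tends to zero by (S2) along those $n$ for which $d_0\ge2$.

Along those $n$ for which $d_0=1$, the logarithm in (S2) vanishes. There we replace the second inequality in (7) by $|Z|>r$, where $Z$ is the one active coordinate of $\widetilde\beta$. By Lemma 3.2, the modified pair of inequalities still implies $\mathcal O$. The variable $Z$ is Gaussian with mean $\pm\alpha$. Whatever its variance, a Gaussian density is at most $1/t$ at distance $t$ from its mean. Hence $\mathbb P(|Z|\le r)\le2r/(\alpha-r)\to0$. □

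*Proof of Corollary 4.1.* By (F1), assumption (S1) holds for large $n$ and the norms $\|\mathrm{RX}_h\|_2$ stay bounded. For $h\notin\mathcal H_0$ we have $\lambda_h/L\to\infty$ in probability, so (S3) holds with $\eta=1/2$ with probability tending to one.

The variance bounds in the previous proof remain valid under (F2), so $W_h$ and $\mathrm R\epsilon$ are $O_P(n^{-1/2})$. Lemma 3.2 therefore applies with probability tending to one. Since also $r=O_P(n^{-1/2})$, the estimator is consistent, and it retains every true block with probability tending to one. □

## 6. Appendix

The following examples justify Remark 1 after Theorem 3.1. In both, the errors satisfy (N), every group is a single column, and $|\mathcal H|\to\infty$.

**Example 6.1 (the factor $\lambda_h$ in (S3)).** Let $x_1,x_2\in\mathbb R^n$ be orthogonal vectors of norm $\sqrt n$. Let the design consist of $x_1$, $x_2$ and $n$ copies each of $x_\pm=(x_1\pm x_2)/\sqrt2$. Take
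$$\beta^0=(1,1,0,\dots,0),\qquad\lambda=n^{-1/4},\qquad\lambda_h=1/2\ \text{ for all }h.$$
Then (S1), (S2) and (S4) hold. The left side of (S3) equals 1, and $L=1/\sqrt2$. So the version of (S3) without the factor $\lambda_h$ holds with $\eta=1/4$.

Consider any vector $(a,b,0,\dots,0)$ with $t=\min(|a|,|b|)>0$. Move $a$ and $b$ towards zero by $t$, and restore the fit by placing a coefficient $\pm\sqrt2\,t$ on $x_+$ or $x_-$. This lowers the $\ell_1$ norm by $(2-\sqrt2)t$, and so lowers $Q$. Thus, whatever the value of $Y$, no minimizer selects $\mathcal H_0$.

**Example 6.2 (the restriction $d-d_0\ge2$).** Take
$$\mathrm X=\sqrt n\,\mathrm I_n,\qquad\beta^0=(1,\dots,1,0),\qquad\lambda=1/n,\qquad\lambda_h=1\ \text{ for all }h.$$
Then (S1)–(S3) hold, and the limit in (S4) holds because $\log(d-d_0)=0$. The problem separates over coordinates, and the last coordinate of $\widehat\beta$ minimizes $\frac12(b-\epsilon_n/\sqrt n)^2+|b|/n$ over $b\in\mathbb R$. It vanishes exactly when $|\epsilon_n|\le n^{-1/2}$, an event whose probability tends to zero.

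## References

Bach, F. (2008). Consistency of the group lasso and multiple kernel learning, *Journal of Machine Learning Research*, 9, 1179–1225.

Eldar, Y. C., Kuppinger, P. and Bölcskei, H. (2010). Block-sparse signals: uncertainty relations and efficient recovery, *IEEE Transactions on Signal Processing*, 58(6), 3042–3054.

Lee, J. D., Sun, Y. and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators, *Electronic Journal of Statistics*, 9, 608–642.

Mesforush, S. and Parhi, R. (2026). Lasso universality under linearly dependent covariates in the sparse regime, arXiv:2608.08390.

Nardi, Y. and Rinaldo, A. (2008). On the asymptotic properties of the group lasso estimator for linear models, *Electronic Journal of Statistics*, 2, 605–633.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso, *Journal of the Royal Statistical Society*, Series B, 58(1), 267–288.

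Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation, *IEEE Transactions on Information Theory*, 50(10), 2231–2242.

Tropp, J. A. (2006). Just relax: convex programming methods for identifying sparse signals in noise, *IEEE Transactions on Information Theory*, 52(3), 1030–1051.

Tropp, J. A. (2009). Corrigendum in "Just relax: convex programming methods for identifying sparse signals in noise", *IEEE Transactions on Information Theory*, 55(2), 917–918.

van de Geer, S. A. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso, *Electronic Journal of Statistics*, 3, 1360–1392.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), *IEEE Transactions on Information Theory*, 55(5), 2183–2202.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables, *Journal of the Royal Statistical Society*, Series B, 68(1), 49–67.

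Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso, *Journal of Machine Learning Research*, 7, 2541–2563.

Zou, H. (2006). The adaptive lasso and its oracle properties, *Journal of the American Statistical Association*, 101(476), 1418–1429.
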